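# Parallelizing Arbitrary Reinforcement Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for parallel exploration are usually proved for one algorithm at a time, by comparing two regret upper bounds. We show that in several standard models of episodic reinforcement learning, *every* sequential algorithm admits a nearly perfect parallel speed-up. Given any $N$-episode algorithm and $P$ processors, our reduction reproduces the distribution of the algorithm's entire run, up to total variation $\delta$, in $(1+\epsilon)N/P+\tilde O(dH^2/\epsilon^2)$ rounds. Here $H$ is the horizon and $d$ is the dimension of the model. The result covers tabular and factored MDPs, Gaussian dynamics that are linear in known features, and Gaussian dynamics from convex classes of bounded eluder dimension. It needs no reachability assumption and no simulator of the environment. Regret, PAC and Bayesian guarantees therefore carry over to the parallel setting instance by instance. We also show that the linear dependence on $d$ is necessary.

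## 1 Introduction

In many learning systems an episode takes far longer than the computation that follows it. A robot needs minutes to attempt a task, and a multi-step laboratory protocol can need weeks. The usual remedy is to run many episodes side by side. Most exploration algorithms, however, expect to see each episode before choosing the next policy.

Chan et al. (2021) asked whether parallel queries can be as useful as sequential ones. For contextual bandits, they showed that several optimistic algorithms, run on $P$ processors for $T$ rounds, satisfy the sequential regret bound for $TP$ queries plus a burn-in term proportional to $P$. They named best-arm identification, greedy heuristics and reinforcement learning (RL) as open directions. Guarantees of this kind compare worst-case bounds. They do not say whether an algorithm that benefits from large gaps, a good prior or hidden structure can keep that benefit in parallel.

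We study the strongest form of the question in RL: can $P$ processors reproduce whatever a sequential algorithm would have done, in about $1/P$ of the time? In the models we consider, they can. Any $N$-episode run can be reproduced in distribution in

$$T\le(1+\epsilon)\frac NP+\tilde O\Big(\frac{dH^2}{\epsilon^2}\Big)$$

rounds.

For finitely many bandit arms there is a simple method: keep a queue of spare samples for each arm, and answer the algorithm from the queues while real results are pending. Two obstacles arise in RL. First, the learner cannot choose which states it samples. A state reached with probability $1/N$ may affect the run, yet stocking its queue would cost as much as the run itself. Second, the queue lengths at one step reveal the transitions stored at the previous step. A rule that reacts to queue lengths can therefore bias the simulation.

Our contributions are as follows.

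- We give a black-box reduction that overcomes both obstacles (Theorem 1). It handles rare states by a symmetric exchange between a simulated episode and a real one. It hides queue lengths with a binary hierarchy of reserves.
- We deduce that, on every instance, parallel regret is at most $1+\epsilon$ times the actual regret of the sequential algorithm, plus a burn-in term (Corollary 1).
- We extend the reduction to nonlinear dynamics, with $d$ replaced by the eluder dimension of the convex hull of the class (Theorem 2).
- We prove that $\Omega(d)$ extra rounds are necessary, even if $1+\epsilon$ is replaced by any constant (Theorem 3).

### 1.1 Related Work

Concurrent RL has been studied for particular algorithms by Guo and Brunskill (2015), Dimakopoulou and Van Roy (2018) and Bai et al. (2019). In the closely related setting of delayed feedback, Howson et al. (2023) bound the additive cost of delay for optimistic tabular algorithms. Yang et al. (2023) give a reduction for bandits, MDPs and Markov games, but its input must already be an algorithm that uses few batches. Purpose-built algorithms can have a smaller burn-in than ours for worst-case regret (Yang et al., 2023; Schlisselberg et al., 2026). Our guarantee differs in that the input algorithm is arbitrary and its whole distribution is preserved.

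The closest work is the queue reduction of Joulani et al. (2013) for finitely many bandit arms, refined by Mandel et al. (2015). Mandel et al. (2016) use state-action queues and rejection sampling to evaluate RL algorithms on a fixed data set, stopping when the data run out. We know of no earlier reduction that gives a near-linear speed-up for arbitrary algorithms in tabular MDPs.

Several of our tools are borrowed. Splitting a Gaussian statistic into independent parts is known as data thinning (Rasines and Young, 2023; Neufeld et al., 2024). Fixing the total information of an adaptive sample to control its law goes back at least to Lai and Siegmund (1983). Drafting ahead and rolling back appears in MCMC prefetching (Brockwell, 2006) and speculative decoding (Leviathan et al., 2023). Those methods evaluate the target density, which is unknown here. Our merging schedule is the binary counter of Bentley and Saxe (1980).

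### 1.2 Preliminaries

We write $\preceq$ for the semidefinite order, $\oplus$ for a block-diagonal sum, and $\|v\|_A^2=v^\top Av$. The notation $\tilde O$ hides logarithmic factors. All spaces are standard Borel, and we suppress questions of measurability.

An *episode* is a sequence $x_1,y_1,\dots,x_H,y_H$ of queries and outcomes. A *policy* $\pi$ chooses $x_h$ from the earlier part of the episode, possibly at random. The outcome is $y_h\sim M(\cdot\mid x_h)$ for an unknown model $M$. We write $\mathbb P^\pi$ for the law of the episode. The learner may deploy only policies from a given set. In an MDP, $x_h=(h,s_h,a_h)$ and $y_h=(r_h,s_{h+1})$, and a policy must query the state it has reached.

A sequential algorithm $\mathcal A$ computes its $i$th policy $\pi_i$ from a random seed and the first $i-1$ episodes. Its *transcript* consists of the seed and all $N$ episodes. A parallel algorithm deploys up to $P$ policies per round and sees the resulting independent episodes when the round ends.

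**Assumption 1 (Tabular and Linear Queries).** There is a known feature map $\phi$ into $\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d=d_1+d_2$, and every query has one of two types.

- There are $d_1$ *tabular* queries. Their features are the first $d_1$ basis vectors, and their outcome distributions are arbitrary.
- Every other query is *linear*: $\phi(x)\in\{0\}\times\mathbb R^{d_2}$, $\|\phi(x)\|\le1$, and $y\sim\mathcal N(\Theta^\top\phi(x),I_m)$. Here $\Theta\in\mathbb R^{d_2\times m}$ is unknown, and $\|\Theta\|_F\le S$ for a known $S\ge1$.

Either type may be absent. Let $\Delta(\pi)\in[0,B]$ be the suboptimality of $\pi$ in $M$. The sequential regret $\mathcal R_{\mathcal A}(N)$ and the parallel regret $\mathcal R(T,P)$ are the sums of $\Delta$ over all deployed policies. An idle processor is charged $B$.

## 2 Parallelizing Tabular and Linear Models

### 2.1 Banks

We store data in *banks*. A bank has a *size*
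$$W=\mathrm{diag}(n_1,\dots,n_{d_1})\oplus W',$$
with integers $n_x\ge0$ and $W'\succeq0$. Its *content* $Z$ consists of a multiset of $n_x$ outcomes for each tabular query $x$, and a matrix $Z'\in\mathbb R^{d_2\times m}$.

Let $\mathsf G(W)$ be the law under which the multisets hold independent samples from $M$ and, independently, $Z'=W'\Theta+(W')^{1/2}\Xi$. Here and below, $\Xi$ is a fresh standard Gaussian matrix. A single sample $(x,y)$ is a bank of size $\phi(x)\phi(x)^\top$, with content $\{y\}$ or $\phi(x)y^\top$. To *merge* banks, we add their sizes and their contents.

**Lemma 1 (Splitting).** *Let $A\preceq W$ be sizes. Without knowing $M$, one can split a content with law $\mathsf G(W)$ into independent contents with laws $\mathsf G(A)$ and $\mathsf G(W-A)$.*

Taking $A=\phi(x)\phi(x)^\top$ *withdraws* one fresh outcome for the query $x$. If $\phi(x)=0$, the outcome is pure noise and is drawn directly.

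Call a sequence of banks $(W_k,Z_k)$ *fair* if each $Z_k$ has law $\mathsf G(W_k)$ given $W_k$ and the earlier banks. Later sizes may depend on earlier contents. For example, the samples of an episode form a fair sequence.

**Lemma 2 (Merging).** *If a fair sequence of bounded length has a deterministic total size $W$, then its merged content has law $\mathsf G(W)$.*

### 2.2 The Reduction

Fix $\epsilon,\delta\in(0,1]$ and set

$$J=\lfloor\log_2N\rfloor+1,\qquad u=\Big\lceil\log\frac{32dN^3}{\delta}\Big\rceil,$$

$$q=\frac{\epsilon}{2H(J+1)},\qquad b=\frac{q}{1024u},\qquad \lambda=\frac{\delta^2}{4(J+1)S^2}.$$

The reduction keeps banks $0,\dots,J$. Bank 0 answers simulated queries, and the others are reserves. Bank $l$ also has a *ledger* $V^l$, which records its direct deposits and may differ from its size. The *weight* of a query is
$$w(x)=\max_{0\le l\le J}\|\phi(x)\|^2_{(V^l)^{-1}},$$
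with $w(x)=\infty$ for a tabular query that has count zero in some ledger. The weight of an episode is the sum of the weights of its queries. Any queries with total weight at most $t$ satisfy

$$\sum\phi(x)\phi(x)^\top\preceq tV^l\quad\text{for every }l.\tag{1}$$

Algorithm 1 describes the reduction without reference to processors. Algorithm 2 then runs it in parallel.

**Algorithm 1: Draft and Exchange**

For each $l$, set $V^l=0\oplus\lambda I$. Give bank $l$ size $V^l$ and content $Z'=\sqrt\lambda\,\Xi$. Run the following epochs $e=1,2,\dots$ until $\mathcal A$ has seen $N$ episodes.

1. **Simulate.** Start with an empty pool and budget $c=b$. Repeat:
   - (a) Obtain the next policy $\pi_i$ from $\mathcal A$.
   - (b) Produce a *draft* $D_i$ by running $\pi_i$ on outcomes withdrawn from bank 0. Stop before any query that would take the draft's weight above $c$. The draft is *light* if it is not stopped.
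   - (c) Run $\pi_i$ in the environment to obtain $R_i$. This episode is *light* if $w(R_i)\le c$.
   - (d) If both are light, set $(O_i,K_i)=(D_i,R_i)$. Otherwise call $i$ an *interruption* and set $(O_i,K_i)=(R_i,D_i)$.
   - (e) Show $O_i$ to $\mathcal A$, and put the samples of $K_i$ in the pool. If $w(O_i)>c$ or $i=N$, leave the loop. Otherwise subtract $w(O_i)$ from $c$.
2. **Replay.** For each $i$ in this epoch, do the following independently with probability $\epsilon/2$. Run $\pi_i$ again, and draw $(h,l)$ uniformly from $\{1,\dots,H\}\times\{0,\dots,J\}$. Merge the single sample $(x_h,y_h)$ into bank $l$, and add $\phi(x_h)\phi(x_h)^\top$ to $V^l$.
3. **Settle.** Let $\mathrm{bits}(e)$ be the positions of the ones in the binary expansion of $e$, with the least significant position numbered 1. Let $j=\min\mathrm{bits}(e)$. Set $A^j=V^j/2$, rounding tabular entries down, and let
$$\Lambda=\sum_{l<j}V^l+\sum_{l\in\mathrm{bits}(e)}A^l.$$
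Merge the pool with banks $0,\dots,j-1$, and let $\Gamma$ be the resulting size. Split off a bank of size $\Lambda-\Gamma$ from bank $j$ and merge it in. Split the result so that bank $l$ receives size $V^l$ for $1\le l<j$, and bank 0 receives the rest.

A split is *infeasible* if the requested size is not between $0$ and the size of the bank. In that case, abort.

**Algorithm 2: Parallel Schedule**

1. During the simulation phase, draft successive iterations on the guess that every $R_i$ will be light. Stop after $P$ drafts, after a draft that is not light, or at $i=N$.
2. Deploy the policies of these drafts in one round.
3. Commit the iterations up to and including the first interruption, or all of them if there is none. Discard the later ones, and restore bank 0 and $\mathcal A$ to their states after the committed iterations.
4. At the end of an epoch, run its replays $P$ at a time.

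The exchange in step (d) addresses the first obstacle of the introduction. Rare queries are always answered by the environment. Since the rule treats the draft and the real episode symmetrically, neither the episode shown nor the episode stored is biased.

Settlement addresses the second obstacle. The size of the pool reveals its content, so a reserve fills it to a size $\Lambda$ that does not. The secret then passes to the size of that reserve, and a higher reserve later removes it in the same way.

### 2.3 Guarantees

**Theorem 1.** *Let Assumption 1 hold, and let $\kappa=C\,dH^2\epsilon^{-2}\log^7(2dNS/\delta)$ for a sufficiently large universal constant $C$. Run Algorithms 1 and 2, aborting if they need more than*
$$(1+\epsilon)N/P+\kappa$$
*rounds. For every $\mathcal A$, $M$, $N$ and $P$, the resulting transcript is within total variation distance $\delta$ of the transcript of $\mathcal A$ run sequentially on $M$. An abort counts toward this distance.*

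**Corollary 1.** *Under Assumption 1, every sequential algorithm $\mathcal A$ has a parallel version such that, on every model,*
$$\mathbb E\,\mathcal R(T,P)\le(1+\epsilon)\,\mathbb E\,\mathcal R_{\mathcal A}(TP)+\tilde O\big(BPdH^2/\epsilon^2\big).$$

A few remarks explain the scope of these results.

- The transcript determines everything that $\mathcal A$ computes. Guarantees for policy identification, reward-free exploration and statistical inference all transfer, with failure probability increased by at most $\delta$. The same holds for the behavior of heuristics that have no analysis.
- Corollary 1 compares with actual regret. A sequential algorithm can also imitate any parallel one. So for any subclass of models, the minimax regrets satisfy
$$\mathcal R^\star(TP,1)\le\mathcal R^\star(T,P)\le(1+\epsilon)\mathcal R^\star(TP,1)+\tilde O(BPdH^2/\epsilon^2),$$
whether or not their values are known. The same is true of the optimal Bayesian regret under any prior.
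- With $P=\lceil\epsilon N/\kappa\rceil$, any algorithm runs in $\tilde O(dH^2/\epsilon^3)$ rounds and uses at most $(1+2\epsilon)N+\kappa$ episodes.
- The speed-up concerns interaction with the environment. Drafting is sequential computation, consisting of calls to $\mathcal A$ and its policies, and elementary linear algebra. The reduction never solves a planning problem.

**Example 1 (Tabular MDPs).** With states $\mathcal S$, actions $\mathcal U$ and arbitrary reward distributions, $d=|\mathcal S||\mathcal U|H$. The burn-in is $\tilde O(|\mathcal S||\mathcal U|H^3/\epsilon^2)$ rounds. Self-play in Markov games is covered by taking $\mathcal U$ to be the set of joint actions.

**Example 2 (Factored MDPs).** Suppose there are $n$ observed factors with known scopes, each scope taking at most $L$ values. Using one query per factor gives $d\le nL$ and horizon $nH$. The burn-in is polynomial, although the state space may be exponentially large.

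**Example 3 (Nonlinear Regulators).** The dynamics $s_{h+1}=\Theta^\top\phi(s_h,a_h)+\xi_h$ of Kakade et al. (2020), with Gaussian noise and bounded finite-dimensional features, consist of linear queries. An initial state or context with an arbitrary unknown distribution adds one tabular query.

## 3 Parallelizing Nonlinear Dynamics

We next consider general classes of dynamics, in the spirit of Osband and Van Roy (2014).

**Definition 1 (Russo and Van Roy, 2013).** A point $x$ is *$\alpha$-dependent* on $x_1,\dots,x_n$ with respect to a class $\mathcal G$ if, for all $g,g'\in\mathcal G$,
$$\sum_{i}(g(x_i)-g'(x_i))^2\le\alpha^2\quad\Longrightarrow\quad|g(x)-g'(x)|\le\alpha.$$
The eluder dimension $\dim_E(\mathcal G,\alpha)$ is the greatest length of a sequence in which, for some $\alpha'\ge\alpha$, no point is $\alpha'$-dependent on its predecessors.

**Theorem 2.** *Replace the linear queries of Assumption 1 by queries with $y\sim\mathcal N(f(x),I_m)$, where each coordinate of $f$ lies in a known class $\mathcal F$ of functions bounded by $S$. Then the conclusion of Theorem 1 holds with $\kappa=\tilde O(dH^2/\epsilon^2)$, where*
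$$d=d_1+\max\Big\{1,\ \dim_E\Big(\mathrm{conv}\,\mathcal F,\ \frac{\delta}{3\sqrt{mHN}}\Big)\Big\}.$$

For convex classes, the overhead in episodes is thus $P$ times the eluder dimension, up to factors of $H$, $1/\epsilon$ and logarithms. Chan et al. (2021) obtained a burn-in of this form for UCB in bandits. Theorem 2 gives it for every algorithm in the episodic problem.

## 4 A Lower Bound on the Burn-In

**Theorem 3.** *Let $C_0\ge1$ and $K=402C_0$, and suppose $d\ge40K$ and $P\ge K$. There are a family of tabular models with $H=1$ and an $N$-episode sequential algorithm with the following property. Any parallel algorithm that reproduces its output within total variation $1/2$ on every model of the family needs*
$$T>C_0\frac NP+\frac{d}{160K}$$
*rounds.*

The output in this construction estimates a parameter of the model, and the proof shows that no parallel algorithm can find that parameter sooner. The bound is therefore not specific to black-box methods. For fixed $H$ and $\epsilon$, Theorems 1 and 3 show that the worst-case burn-in is $\tilde\Theta(d)$ rounds.

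## 5 Conclusions

In tabular models, and in Gaussian models that are linear or convex, parallel episodes can replace sequential ones for every algorithm and every objective. The price is a factor $1+\epsilon$ and a burn-in that is linear in the dimension.

We have not shown that the dependence on $H$ or $\epsilon$ is optimal. The reduction also requires observed outcomes and stochastic contexts. It does not cover partially observed systems, adversarial initial states, or general classes of bounded Bellman eluder dimension.

## Appendix A: Proofs in Section 2

The *visible history* consists of the seed of $\mathcal A$, the episodes $O_i$, the replay coins, and for each replay the pair $(h,l)$ and the queries $x_1,\dots,x_h$. It excludes the deposited outcome $y_h$. It determines the policies, budgets, epoch boundaries, ledgers, and the matrices $A^l$ and $\Lambda$. It also determines the size of bank 0 at the start of each epoch, which is at least $V^0$.

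We analyze an *ideal run* of Algorithm 1, which has access to $M$ and never aborts. It differs from the actual run in three ways.

1. The initial contents are drawn independently from $\mathsf G(V^l)$.
2. An infeasible withdrawal is answered by a fresh sample from $M$, leaving the bank unchanged.
3. An infeasible settlement is repaired as follows. List the pool samples in order, followed by banks $0,\dots,j-1$. Keep the longest initial segment whose total size is at most $\Lambda$. Supply the missing size by a fresh draw from $\mathsf G$, and leave bank $j$ unchanged.

In the analysis, we extend each stopped draft $D_i$ to a full episode $\bar D_i$ using fresh samples. We write $\bar K_i$ for the corresponding extension of $K_i$.

### A.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Algorithm 2 carries out Algorithm 1 faithfully. Whether an attempted iteration is committed depends only on the earlier iterations of its round. When it is committed, all of those iterations had $O_i=D_i$, so it used the correct policy, budget and bank. Discarded attempts are never used again.

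After whitening, the actual and ideal initial contents are Gaussians whose means differ by at most $\sqrt{(J+1)\lambda}\,S=\delta/2$ in norm. They can thus be coupled to agree with probability at least $1-\delta/4$. When they agree, the two runs coincide until a split is infeasible.

By Lemma 3 below, the ideal transcript has exactly the sequential law. The following statements hold for the ideal run.

- By Lemma 4, except with probability $13dN^3e^{-u}$, no split is infeasible and each epoch has at most $2u$ interruptions.
- By Lemma 5, except with probability $e^{-u}$, there are at most $u\lceil3n_0\rceil$ epochs, where
$$n_0=\frac{12(J+1)d\log(1+N/\lambda)}{qb}.$$
- The number $N'$ of replays satisfies $\mathbb Ee^{N'}\le e^{\epsilon N}$. Hence $N'\le\epsilon N+u$ except with probability $e^{-u}$.

These failure probabilities sum to at most $\delta/2$.

Call a round *full* if it commits $P$ iterations or runs $P$ replays. Every other round ends in an interruption, finishes the replays of an epoch, or reaches $i=N$. So at most $(2u+1)u\lceil3n_0\rceil+1$ rounds are not full, and at most $(1+\epsilon)N/P+u$ are full. Substituting the parameters bounds the total by $(1+\epsilon)N/P+\kappa$. The actual and ideal transcripts therefore agree with probability at least $1-\delta$. ∎

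*Proof of Corollary 1.* Take $N=TP$ and $\delta=1/N$, and stop the reduction after $T$ rounds. Outside an event of probability $\delta$, the run agrees with the ideal run and has at most $P\kappa$ idle or discarded slots. In the ideal run, the committed episodes cost at most $\mathbb E\mathcal R_{\mathcal A}(N)$ in expectation. The replays cost at most $\epsilon/2$ times this, since each replay coin is independent of its policy. The exceptional event contributes at most $\delta BN=B$. ∎

### A.2 Exactness

**Lemma 3.** *In the ideal run, the following hold.*

*(i) At the start of each epoch, banks $0,\dots,J$ form a fair sequence, conditionally on the visible history.*

*(ii) Condition on the visible history at the start of an epoch and on the earlier pairs $(\bar D_k,R_k)$ of that epoch. Then both $(\bar D_i,R_i)$ and $(O_i,\bar K_i)$ have law $\mathbb P^{\pi_i}\otimes\mathbb P^{\pi_i}$.*

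*Proof.* Statement (i) holds initially. Assume it at the start of an epoch, and condition on the visible history at that time. We prove (ii) for this epoch and (i) for the next.

*Simulation.* Bank 0 starts with a fixed size $W^0$ and content of law $\mathsf G(W^0)$. Apply Lemma 1 to each withdrawal in turn. Every answer is a fresh sample. Given all drafts and real episodes of the epoch so far, the remaining content has the law $\mathsf G$ of its current size. Hence $(\bar D_i,R_i)$ has law $\mathbb P^{\pi_i}\otimes\mathbb P^{\pi_i}$.

The pair $(O_i,\bar K_i)$ is obtained from $(R_i,\bar D_i)$ by exchanging coordinates when both are light. This event is symmetric, so the exchange preserves the product law. This proves (ii).

The policies, the budgets and the end of the epoch depend only on the $O_i$. So given all the $O_i$ of the epoch, the $\bar K_i$ are independent with laws $\mathbb P^{\pi_i}$. Each $K_i$ is the longest prefix of $\bar K_i$ within the budget, and the decision to cut depends on a query but not on its outcome. The pool samples, padded with empty banks, are therefore fair given the updated visible history. By the first paragraph, the remainder of bank 0 can be appended to this fair sequence.

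Now let $l\ge1$, and let $W^l$ be the size of bank $l$. Everything generated in this phase comes from the visible history, bank 0 and independent randomness. Given the lower banks and $W^l$, conditioning on it as well leaves the law of bank $l$'s content equal to $\mathsf G(W^l)$. Thus the list

$$\text{pool samples},\ \text{bank }0,\ \text{bank }1,\ \dots,\ \text{bank }J\tag{2}$$

is fair given the updated visible history.

*Replay.* Given the policies, the replays are independent of (2). Each deposit adds a fresh outcome at a visible query. So (2) remains fair.

*Settlement.* Whether a term of (2) is kept depends only on its size and the earlier sizes. The kept terms are therefore fair. The additional term comes from bank $j$ or from a fresh draw, and the choice depends only on sizes up to that of bank $j$. In both cases, using Lemma 1 in the first, it extends the fair sequence.

The total size is the visible matrix $\Lambda$. By Lemma 2, the merged content has law $\mathsf G(\Lambda)$ given the visible history. By Lemma 1, the new banks $0,\dots,j-1$ are then independent and have the required laws.

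Lemma 1 also shows that the remainder of bank $j$ has the required law given its size, the earlier terms of (2) and the part removed from it. The new lower banks are generated from these variables and independent randomness, so bank $j$ is fair relative to them. Finally, for $l>j$, the settlement uses only terms that precede bank $l$, and so preserves its conditional law. This proves (i). ∎

Replays do not affect their own epoch's simulation phase. In the next two proofs we may thus regard the replay of $\pi_i$ as drawn at iteration $i$, and deposited when the epoch ends.

### A.3 Feasibility

**Lemma 4.** *With probability at least $1-13dN^3e^{-u}$, no epoch of the ideal run has more than $2u$ interruptions, and no split is infeasible.*

*Proof. Withdrawals.* By Lemma 3(ii), the draft and the real episode are equally likely not to be light. An interruption therefore ends its epoch with conditional probability at least $1/2$. The probability that some epoch has more than $2u$ interruptions is at most $N2^{-2u}\le Ne^{-u}$.

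Outside this event, consider one epoch. The drafts shown to $\mathcal A$ have total weight at most $b$, and each of the other drafts has weight at most $b$. The total is at most $(2u+1)b\le1$. By (1), the epoch withdraws at most $V^0$, which is feasible.

*Concentration.* For an episode $\tau$, let $G_i(\tau)$ be the sum of $\phi\phi^\top$ over the longest prefix of $\tau$ within the budget of iteration $i$. Define
$$\Sigma_i=\mathbb E_{\tau\sim\mathbb P^{\pi_i}}G_i(\tau),\qquad X_n=\sum_{i\le n}\big(G_i(R_i)-G_i(O_i)\big).$$
Iteration $i$ adds $G_i(\bar K_i)$ to the pool and removes $G_i(\bar D_i)$ from bank 0. In both cases of step (d), the net change equals $G_i(R_i)-G_i(O_i)$.

Fix $l$. Let $Y_i$ be the size deposited into bank $l$ by the replay of $\pi_i$, provided the sample lies in the prefix just described. Otherwise let $Y_i=0$.

The matrices $G_i(R_i)$ have conditional mean $\Sigma_i$ given the entire past. The matrices $G_i(O_i)$ and $Y_i$ have conditional means $\Sigma_i$ and $q\Sigma_i$ given the visible past. By (1), all three are at most $b$ times the ledger $V^l$ in force at iteration $i$.

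Apply Lemma 6 to each sequence in its own filtration. Use $\eta=q/64$ for the first two and $\eta=1/2$ for the third. A union bound over $l$ and $n$ gives failure probability at most $6(J+1)dN^2e^{-u}\le12dN^3e^{-u}$.

Let $n$ end an epoch, and let $V^l$ be the ledger after its replays. Since $\sum_{i\le n}Y_i\preceq V^l$, the third bound gives
$$\frac q2\sum_{i\le n}\Sigma_i\preceq(1+2bu)V^l\preceq2V^l.$$
The first two bounds then give

$$\pm X_n\preceq\frac q{32}\sum_{i\le n}\Sigma_i+\frac{128bu}{q}V^l\preceq\frac14V^l.\tag{3}$$

*Settlements.* Consider epoch $e$, with index $j$, and assume that all earlier settlements were feasible. Put $e'=e-2^{j-1}$, so that $\mathrm{bits}(e)=\mathrm{bits}(e')\cup\{j\}$. Let $n'$ and $n$ be the last iterations of epochs $e'$ and $e$, with $n'=0$ if $e'=0$.

The integer $e'$ is a multiple of $2^j$. After epoch $e'$, banks $1,\dots,j$ therefore had sizes equal to their ledgers, and bank 0 had size $V^0+\sum_{l\in\mathrm{bits}(e')}A^l$. The settlements strictly between $e'$ and $e$ involve only the pool and the banks below $j$, and they conserve total size. Replays increase sizes and ledgers equally.

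At the present settlement, bank $j$ thus has size $V^j$, and
$$\Lambda-\Gamma=A^j-(X_n-X_{n'}).$$
Ledgers only grow, so (3) gives $\pm(X_n-X_{n'})\preceq V^j/2$. The tabular entries of $X_n-X_{n'}$ are integers, so $\pm(X_n-X_{n'})\preceq A^j$. It follows that $0\preceq\Lambda-\Gamma\preceq V^j$, and the settlement is feasible. ∎

### A.4 Counting Epochs

**Lemma 5.** *With probability at least $1-e^{-u}$, the ideal run has at most $u\lceil3n_0\rceil$ epochs.*

*Proof.* Call an epoch *complete* if it ends by exceeding its budget. Only the last epoch can be incomplete. Put $a_i=\min\{b,w(O_i)\}$. The $a_i$ sum to at least $b$ over a complete epoch.

If $\pi_i$ is replayed with indices $(h,l)$, let $\omega_i=\min\{b,\|\phi(x_h)\|^2_{(V^l)^{-1}}\}$, using the ledger at the start of the epoch. Otherwise let $\omega_i=0$. Each pair $(h,l)$ is selected with probability $q$. By subadditivity of $\min\{b,\cdot\}$,
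$$\mathbb E[\omega_i\mid\text{visible past}]\ge q\,\mathbb E[a_i\mid\text{visible past}].$$

Condition on the visible history at the start of epoch $e$. All sums below are within this epoch. Let $m_e=\min\{b,\sum_i\omega_i\}$. Let $\nu$ be the first iteration at which the running sum of the $\omega_i$ reaches $b$, or the last iteration if it never does. Then
$$\sum_{i\le\nu}\omega_i\le2m_e,\qquad b\,\mathbf 1\{e\text{ is complete}\}\le\sum_{i\le\nu}a_i+m_e.$$
Optional stopping gives $\mathbb P(e\text{ is complete})\le3\,\mathbb Em_e/(qb)$.

Next let $\tilde V^l=V^l+(I\oplus0)$. For each replay, $\omega_i\le2\|\phi(x_h)\|^2_{(\tilde V^l)^{-1}}$. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, epoch $e$ increases $\sum_l\log\det\tilde V^l$ by at least $\log(1+m_e/2)\ge m_e/4$. Hence, on every run,
$$\sum_em_e\le4(J+1)d\log(1+N/\lambda).$$

From any epoch boundary, the conditional expected number of further complete epochs is thus at most $n_0$. By Markov's inequality, another $\lceil3n_0\rceil$ of them occur with conditional probability at most $1/3$. Applying this $u$ times proves the lemma. ∎

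### A.5 Auxiliary Results

*Proof of Lemma 1.* For each tabular query, remove a uniformly random sub-multiset of the requested size. For the linear block, drop the primes and put
$$Z_A=AW^+Z+(A-AW^+A)^{1/2}\Xi,$$
where $W^+$ is the pseudoinverse. Since $0\preceq A\preceq W$, we have $AW^+A\preceq A$ and $AW^+W=A$. So $Z_A$ has mean $A\Theta$. Each of its columns has covariance $A$, and cross-covariance $A$ with the matching column of $Z$. The jointly Gaussian matrices $Z_A$ and $Z-Z_A$ are therefore independent, with the stated laws. ∎

*Proof of Lemma 2.* For a bounded function $g\ge0$ and a matrix $U$, define
$$\chi(Z)=\exp\Big(-\sum_{(x,y)}g(x,y)+\mathrm i\langle U,Z'\rangle\Big),$$
where the sum runs over the stored tabular samples. The expectations of these functions determine the law of $Z$, and $\chi$ is multiplicative under merging. Under $\mathsf G(W)$ we have $\mathbb E\chi=e^{\psi(W)}$, where
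$$\psi(W)=\sum_xn_x\log\mathbb E_{y\sim M(\cdot\mid x)}e^{-g(x,y)}+\mathrm i\langle U,W'\Theta\rangle-\tfrac12\langle U,W'U\rangle.$$
This is additive in $W$. By fairness, the products $\prod_{k\le n}\chi(Z_k)e^{-\psi(W_k)}$ form a bounded martingale with mean 1. Since $\sum_kW_k=W$ is deterministic, $\mathbb E\prod_k\chi(Z_k)=e^{\psi(W)}$. ∎

The last lemma is a matrix Chernoff bound with a growing normalization. It uses the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $A$ and a random symmetric matrix $Y$,

$$\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}e^{A+\log\mathbb Ee^Y}.\tag{4}$$

**Lemma 6.** *Let $0\preceq V_1\preceq V_2\preceq\cdots$ be predictable $d\times d$ matrices. Let $G_i$ be adapted, with $0\preceq G_i\preceq bV_i$ and conditional mean $\Sigma_i$. For fixed $n$ and $\eta\in(0,1]$, with probability at least $1-2nde^{-u}$,*
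$$\pm\sum_{i\le n}(G_i-\Sigma_i)\preceq\eta\sum_{i\le n}\Sigma_i+\frac{bu}{\eta}V_n.$$

*Proof.* We may assume $V_1\succ0$, by adding $tI$ to every $V_i$ and letting $t\downarrow0$. Fix a sign and define
$$Q_n=\frac\eta b\sum_{i\le n}\big(\pm(G_i-\Sigma_i)-\eta\Sigma_i\big),\qquad\Phi(Q,V)=\operatorname{tr}\exp(V^{-1/2}QV^{-1/2}).$$

The matrix $\tilde G=V_i^{-1/2}G_iV_i^{-1/2}/b$ lies between $0$ and $I$. Thus $e^{\pm\eta\tilde G}\preceq I+(\pm\eta+\eta^2)\tilde G$, and so
$$\log\mathbb E_{i-1}e^{\pm\eta\tilde G}\preceq(\pm\eta+\eta^2)\,\mathbb E_{i-1}\tilde G.$$
By (4), $\mathbb E_{i-1}\Phi(Q_i,V_i)\le\Phi(Q_{i-1},V_i)$.

The $k$th largest eigenvalue of $V^{-1/2}QV^{-1/2}$ is
$$\max_{\dim L=k}\ \min_{0\ne v\in L}\frac{v^\top Qv}{v^\top Vv}.$$
After $V$ increases, this eigenvalue is either nonpositive or no larger than before. Hence $\Phi(Q_{i-1},V_i)\le\Phi(Q_{i-1},V_{i-1})+d$.

Starting from $\Phi(0,V_1)=d$, we obtain $\mathbb E\Phi(Q_n,V_n)\le nd$. By Markov's inequality, $Q_n\preceq uV_n$ except with probability $nde^{-u}$. A union bound over the two signs finishes the proof. ∎

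## Appendix B: Proofs in Section 3

*Proof of Theorem 2.* Put $\alpha=\delta/(3\sqrt{mHN})$. We construct features by a duality argument familiar from optimal recovery (see Donoho, 1994).

Choose a maximal sequence $x_1,\dots,x_k$ in which no point is $\alpha$-dependent on its predecessors with respect to $\mathrm{conv}\,\mathcal F$. Then $k\le\dim_E(\mathrm{conv}\,\mathcal F,\alpha)$, and every non-tabular query is $\alpha$-dependent on this sequence.

The class $\mathcal H=\mathrm{conv}\,\mathcal F-\mathrm{conv}\,\mathcal F$ is convex and symmetric. For $g\in\mathcal H$, write $\bar g=(g(x_1),\dots,g(x_k))$. If $\|\bar g\|\le\alpha$, then $|g(x)|\le\alpha$. Otherwise, applying this to $\alpha g/\|\bar g\|\in\mathcal H$ gives $|g(x)|\le\|\bar g\|$. The minimax theorem now yields, for each $x$,
$$\min_{\|v\|\le1}\ \sup_{g\in\mathcal H}\big(g(x)-v^\top\bar g\big)=\sup_{g\in\mathcal H}\big(g(x)-\|\bar g\|\big)\le\alpha.$$
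Let $\phi(x)$ be a minimizer. By symmetry, $|g(x)-\phi(x)^\top\bar g|\le\alpha$ for all $g\in\mathcal H$.

Fix $f_0\in\mathcal F$. Each coordinate of $f$ is within $\alpha$ of $f_0$ plus a linear function of $\phi$. The coefficient matrix satisfies $\|\Theta\|_F\le2S\sqrt{km}$. Let $\tilde M$ be the model with these approximating means. After the known offset $f_0$ is subtracted, $\tilde M$ satisfies Assumption 1. We apply Theorem 1 to it with error $\delta/2$.

Each query contributes at most $m\alpha^2/2$ to the KL divergence between runs on $M$ and on $\tilde M$. A sequential run uses $N$ episodes. Algorithm 1 uses at most $2N$, and its run determines the number of rounds taken by Algorithm 2. By the chain rule and Pinsker's inequality, replacing $\tilde M$ by $M$ changes the two transcript laws by a total of at most
$$\big(2^{-1}+2^{-1/2}\big)\alpha\sqrt{mHN}\le\delta/2.$$
The triangle inequality completes the proof. ∎

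## Appendix C: Proofs in Section 4

*Proof of Theorem 3.* We use a pointer-chasing problem. Set
$$p=K/P,\qquad T_0=\lfloor d/(40K)\rfloor,\qquad n=20T_0,\qquad N=\lceil10n/p\rceil.$$
A model is a cyclic permutation $\sigma$ of $\{1,\dots,d\}$. Query $x$ returns the pointer $\sigma(x)$ with probability $p$, and a blank otherwise. The goal is to output $\sigma^n(1)$.

The sequential algorithm repeats each query until its pointer appears, and then follows that pointer. It needs $n/p$ queries in expectation, so it succeeds within $N$ queries with probability at least $0.9$.

Now draw $\sigma$ uniformly, and consider a parallel algorithm with $T_0$ rounds. It reveals at most $KT_0\le d/40$ pointers in expectation. It therefore reveals more than $d/4$ with probability at most $0.1$.

As long as at most $d/4$ pointers are revealed, they divide the points into directed paths, whose cyclic order is conditionally uniform. At least $d/2$ of these paths do not contain the point 1. Call the last point of the path containing 1 the *frontier*, and call its distance from 1 the *progress*.

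Within a round, expose the frontier's pointer last. The other pointers do not move the frontier. If its pointer is revealed, it appends a uniformly random other path, whose expected length is at most 2. The expected progress made before the threshold $d/4$ is crossed is thus at most $2T_0$. This progress reaches $n$ with probability at most $0.1$.

Suppose neither exceptional event occurs. A point on the path containing 1 has forward distance from 1 either less than $n$ or at least $3d/4>n$, so it is not $\sigma^n(1)$. For a guess on another path, fix the order of the remaining paths. There are at least $d/2$ equally likely places to insert the guessed path, and at most one makes the guess correct.

The parallel success probability is therefore at most $0.2+2/d\le0.3$ on average over $\sigma$. On some model, the two output laws are at distance at least $0.6$. Hence more than $T_0$ rounds are needed.

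Finally, $N/P\le201T_0/K$ and $T_0\ge d/(80K)$. These give $T_0\ge C_0N/P+d/(160K)$. ∎

## References

- Y. Bai, T. Xie, N. Jiang and Y.-X. Wang. Provably efficient Q-learning with low switching cost. NeurIPS, 2019.
- J. Bentley and J. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.
- A. Brockwell. Parallel Markov chain Monte Carlo simulation by pre-fetching. *J. Comput. Graph. Statist.*, 2006.
- J. Chan, A. Pacchiano, N. Tripuraneni, Y. Song, P. Bartlett and M. Jordan. Parallelizing contextual bandits. arXiv:2105.10590, 2021.
- M. Dimakopoulou and B. Van Roy. Coordinated exploration in concurrent reinforcement learning. ICML, 2018.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- Z. Guo and E. Brunskill. Concurrent PAC RL. AAAI, 2015.
- B. Howson, C. Pike-Burke and S. Filippi. Optimism and delays in episodic reinforcement learning. AISTATS, 2023.
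- P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi and W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.
- T. L. Lai and D. Siegmund. Fixed accuracy estimation of an autoregressive parameter. *Ann. Statist.*, 1983.
- Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.
- T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. AAAI, 2015.
- T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. Offline evaluation of online reinforcement learning algorithms. AAAI, 2016.
- A. Neufeld, A. Dharamshi, L. Gao and D. Witten. Data thinning for convolution-closed distributions. *JMLR*, 2024.
- I. Osband and B. Van Roy. Model-based reinforcement learning and the eluder dimension. NeurIPS, 2014.
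- D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 2023.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- O. Schlisselberg, M. Zhang and Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Y. Yang, H. Zhong, T. Wu, B. Liu, L. Wang and S. Du. A reduction-based framework for sequential decision making with delayed feedback. NeurIPS, 2023.
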